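# EXPONENTIAL CONSISTENCY WITHOUT DECAY CONDITIONS, AND ITS LIMITS, IN REGULAR TRANSFORMATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Wood (1998) proved exponential consistency of minimum contrast estimators under polynomial decay conditions. We determine how far such conditions can be removed for the likelihood of a correctly specified transformation model of a closed matrix group. The models are assumed regular: the density is positive and continuously differentiable in the parameter, convergence of types holds, and the score has a moment of order greater than the parameter dimension $p$. For a connected group, maximum likelihood is exponentially consistent in every regular model if and only if no element has all its adjoint eigenvalues in the closed unit disc and at least one in the open disc. When there is such an element, we construct a model with bounded score in which the estimator exists and diverges almost surely. Multiplying the likelihood by the modular function always restores exponential consistency, and for these groups no smaller power suffices. In elliptical location-scatter models with bounded score, the correction replaces $n$ by $n-1$, while the uncorrected estimator is exponentially consistent exactly when the data have a moment of some positive order. For $p\ge2$, a score moment of order $p$ is not enough, even in a location model.

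*Key words and phrases:* Elliptical distribution, exponentially small, Haar measure, inconsistency, location-scatter model, maximum likelihood.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are IID and that $\hat\beta$ maximises $\sum_i h(X_i,\beta)$ over a $p$-dimensional parameter space. Jensen and Wood (1998), cited below as JW, give conditions under which $\hat\beta$ falls outside a fixed neighbourhood of the true value with exponentially small probability. This is what allows a tilted approximation, which describes local maxima, to be applied to the global maximum.

Their Assumptions (A1)–(A3) are local, and the remaining ones are global. In particular, (A6) requires a moment generating function of the contrast to decay like a power of $|\beta|$. In the application to elliptical models, (C2)(ii) and (4.8) require polynomial decay of the tail probabilities.

We ask how much of this is needed when $h$ is the log-likelihood of a model generated by a group of transformations, as in Subsection 4.2 of JW. There are two questions.

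(a) For which groups can the decay conditions be omitted altogether?

(b) When they cannot, what condition on the density, or what change in the contrast function, restores the conclusion?

We answer (a) for the regular models defined in Subsection 2.2. The conditions can be omitted for location alone, for scatter alone, for every unimodular group, and for some groups which are not unimodular. They cannot be omitted for location and scatter together. For every group of the second kind we construct a smooth model with bounded score in which the maximum likelihood estimator exists and diverges.

As to (b), one factor of the modular function repairs the likelihood in every regular model. In the elliptical case the repaired criterion is

$$-\frac{n-c}{2}\log\det(V)+\sum_{i=1}^n\log f\{(X_i-\mu)^TV^{-1}(X_i-\mu)\}\tag{1.1}$$

with $c=1$, which for normal data gives the familiar divisor $n-1$. If the score is bounded and $c<1$, there are only two possibilities. Either the data have a moment of some positive order and the estimator is exponentially consistent, or (1.1) is almost surely unbounded for every $n$.

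The earlier results known to us all restrict the behaviour of the likelihood at infinity. Wald (1949), Kiefer and Wolfowitz (1956), Perlman (1972) and Pitman (1979) obtain strong consistency from envelope or tail conditions. The exponential bounds of Ibragimov and Has'minskii (1981), Sieders and Dzhaparidze (1987) and Golubev and Spokoiny (2009) require an affinity, or a related quantity, to decay fast enough to be summed over the parameter space. Birgé and Massart (1993) use entropy conditions. Stone (1974) obtains efficient invariant estimators of location without tail conditions, but these are not maximum likelihood estimators.

Our proofs use several existing ideas. Integration against right Haar measure goes back to Pitman (1939); see Eaton (1989). The use of a test to control an integrated likelihood is due to Schwartz (1965). Controlling a supremum through a root of the likelihood, with a moment of order greater than $p$, comes from Ibragimov and Has'minskii (1981). The new step is to bound the integrated error of the test through disjointness of the translates of its acceptance region, so that no rate of decay is needed. As in Bahadur (1958) and Le Cam (1990), our divergent examples are rich enough to fit finite samples too well. The random construction in Proposition 3.4 is a continuous analogue of one used for finite groups by Alon, Bukh and Sudakov (2009).

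The general theorems are stated in Section 2 and proved in Section 3. Section 4 deals with elliptical models. Section 5 shows that the moment condition on the score is sharp for $p\ge 2$, and Section 6 shows that (A6) cannot be relaxed in the absence of invariance. Misspecified models are not considered.

## 2. Main results

### 2.1 *Framework and notation*

Let $G$ be a closed subgroup of a real general linear group, with identity $I$. Its Lie algebra $\mathfrak g$ has dimension $\nu$ and carries the matrix operator norm $|\cdot|$. For $g\in G$ and $v\in\mathfrak g$ put

$$\mathrm{Ad}_g v=gvg^{-1},\qquad w(g)=|\det \mathrm{Ad}_g|,\qquad a(g)=2+\|\mathrm{Ad}_g\|.$$

We call the homomorphism $w$ the modular function, and $G$ is unimodular if $w\equiv1$. If $\lambda_L$ is a left Haar measure, then $\lambda_L(Eg)=\lambda_L(E)/w(g)$. The measure $d\lambda_R=w\,d\lambda_L$ is right invariant and is the image of $\lambda_L$ under inversion.

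The group acts continuously on a separable metric space $\mathcal X$. On $\mathcal X$ there is a $\sigma$-finite Borel measure $\lambda$ of full support such that $\lambda(gE)=\chi(g)\lambda(E)$ for a continuous homomorphism $\chi$. Let $X$ have distribution $P$, with a positive continuous density $F$ relative to $\lambda$. The model consists of the distributions $gP$ of $gX$, with densities

$$F(x,g)=F(g^{-1}x)/\chi(g).$$

With $K=\{g:gP=P\}$, the parameter is $\beta=gK$. We assume that its dimension $p=\nu-\dim K$ is at least one.

For a sample $y=(x_1,\ldots,x_n)$ write $gy=(gx_1,\ldots,gx_n)$ and

$$L_n(y,g)=\prod_{i=1}^n\frac{F(x_i,g)}{F(x_i)}.$$

Given data $Y=Y_n=(X_1,\ldots,X_n)$ and a real number $c$, let $\hat\beta_c$ be any maximiser of

$$H_c(g)=w(g)^cL_n(Y,g).$$

Thus $\hat\beta_0$ is the maximum likelihood estimator. The estimator $\hat\beta_1$ is the mode, relative to $\lambda_L$, of the formal posterior for the prior $\lambda_R$; compare Druilhet and Marin (2007). The set of maximisers is equivariant, so we take the true distribution to be $P$.

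The letters $C$ and $\kappa$ denote positive constants whose values may change.

### 2.2 *Assumptions*

A model is called *regular* if it satisfies the following three conditions.

(B1) For each $x$, the function $g\mapsto F(x,g)$ is continuously differentiable.

(B2) The score $S(x)$, defined as the linear form $v\mapsto \frac{d}{dt}\log F(x,e^{tv})|_{t=0}$ on $\mathfrak g$, satisfies $E|S(X)|^s<\infty$ for some $s>p$.

(B3) If $Q_j$ are probability measures on $\mathcal X$, and both $Q_j\to P$ and $g_jQ_j\to P$ weakly, then $\{g_j\}$ is relatively compact in $G$.

Condition (B3) is the convergence of types property. It holds automatically for closed groups of affine maps of $\boldsymbol R^d$ (Lemma 4.1). It implies that $K$ is compact, so that $w=1$ on $K$ and $H_c(gk)=H_c(g)$ for $k\in K$.

The next condition concerns the group alone.

(G) There is a constant $b_0\ge0$ such that $w(g)\ge a(g)^{-b_0}$ for all $g\in G$.

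### 2.3 *Main results*

As in JW, a sequence of events *has ESP* (exponentially small probability) if the $n$th event has probability at most $Ce^{-\kappa n}$ for all $n$.

DEFINITION 2.1. The estimator $\hat\beta_c$ is *exponentially consistent* if, for every open set $U\supset K$,

$$\Big\{\sup_{g\notin U}H_c(g)\ge1\Big\}\quad\text{has ESP.}$$

Note that $H_c$ is continuous and $H_c(I)=1$. Hence, if $U$ is relatively compact, then outside this event a global maximiser exists and every global maximiser lies in $U$.

THEOREM 2.1. *In a regular model, $\hat\beta_c$ is exponentially consistent for every $c\ge1$. If $G$ satisfies* (G), *this holds for every real $c$, and in particular for the maximum likelihood estimator.*

THEOREM 2.2. *Suppose that $G$ does not satisfy* (G). *Then there are regular models of each of the following kinds, with $\mathcal X=G$, with $F$ infinitely differentiable and with $S$ bounded.*

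(i) *For every $c<1$, every $n$ and every sample, $\sup_gH_c(g)=\infty$.*

(ii) *The likelihood attains its maximum for every sample. With probability one, each compact subset of $G$ contains a maximiser for only finitely many $n$.*

Call $g$ *contracting* if all eigenvalues of $\mathrm{Ad}_g$ have modulus at most one and at least one has modulus less than one.

THEOREM 2.3. *For connected $G$ the following statements are equivalent.*

(i) *Maximum likelihood is exponentially consistent in every regular model.*

(ii) *Maximum likelihood is consistent in probability in every regular model.*

(iii) *$G$ has no contracting element.*

*Remark* 2.1. Suppose also that (A1)–(A3) of JW hold in local coordinates for $\beta$; their (A3) implies (B2). The proof of their Proposition 3.1 shows that, outside an event with ESP, the Hessian of $n^{-1}\log L_n$ is uniformly negative definite on a fixed ball about the true value. For large $n$ the same is then true of $n^{-1}\log H_c$, so the maximiser in Theorem 2.1 is unique outside an event with ESP. Thus, for maximum likelihood under (B1), (B3) and (G), Assumptions (A4)–(A6) can be deleted from Theorem 2.1 of JW.

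*Remark* 2.2. Unimodular groups satisfy (G). Examples are the translations, the general linear group, the rigid motions and the volume-preserving affine maps. The full affine group does not satisfy (G), as the powers of $x\mapsto x/2$ show. Unimodularity is not necessary, however. For the group of maps

$$(x_1,x_2)\mapsto(e^{2t}x_1+\mu_1,\;e^{-t}x_2+\mu_2),$$

the eigenvalues of $\mathrm{Ad}_g$ are $1$, $e^{2t}$ and $e^{-t}$, so $w(g)=e^t\ge1/a(g)$.

## 3. Proofs of theorems

We first construct a test. Consider a regular model and a relatively compact open set $U\supset K$. There is a weak neighbourhood $\mathcal N$ of $P$ such that

$$Q\in\mathcal N\ \text{ and }\ gQ\in\mathcal N\quad\text{imply}\quad g\in U.\tag{3.1}$$

Otherwise, since the weak topology is metrisable, we could find $Q_j\to P$ and $g_j\notin U$ with $g_jQ_j\to P$. By (B3), $g_j\to g\notin U$ along a subsequence. Continuity of the action gives $g_jQ_j\to gP$ along that subsequence, so $g\in K$, a contradiction.

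Call $\mathcal N$ *admissible for $U$* if it satisfies (3.1) and is defined by finitely many inequalities $|\int\psi\,d(Q-P)|<\epsilon$ with $\psi$ bounded and continuous. Admissible neighbourhoods can be taken arbitrarily small. Given one, let $\mathcal A_m$ be the set of samples of size $m$ whose empirical measure lies in $\mathcal N$, and put

$$\epsilon_m=\Pr(Y_m\notin\mathcal A_m),\qquad \pi_m(g)=\Pr(gY_m\in\mathcal A_m).$$

Hoeffding's inequality gives $\epsilon_m\le Ce^{-\kappa m}$.

Write $S_n(y)=\sum_iS(x_i)$. From $L_n(y,gh)=L_n(y,g)L_n(g^{-1}y,h)$ we obtain

$$\frac{d}{dt}\log L_n(y,ge^{tv})\Big|_{t=0}=S_n(g^{-1}y)v.\tag{3.2}$$

Also, for measurable $\Phi\ge0$,

$$E\{L_n(Y,g)\Phi(Y)\}=E\,\Phi(gY).\tag{3.3}$$

### 3.1 *Some intermediate results*

The first three propositions concern a regular model. The fourth concerns only the group.

PROPOSITION 3.1. *If $\mathcal N$ is admissible for $U$, then*

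$$\int_{G\setminus U}\pi_m(g)\,\lambda_R(dg)\le\lambda_R(U)\,\epsilon_m .$$

PROPOSITION 3.2. *If $\mathcal N$ is admissible for $U$, then $\pi_m(g)^2\le Cm/a(g)$ for all $m$ and $g$.*

PROPOSITION 3.3. *Suppose that for each relatively compact open $U\supset K$ there are an admissible $\mathcal N$ and constants $b\ge0$ and $C$ such that*

$$w(g)^{c-1}\pi_m(g)^b\le Cm^b\quad\text{for all }m\text{ and }g.\tag{3.4}$$

*Then $\hat\beta_c$ is exponentially consistent.*

PROPOSITION 3.4. *Suppose that* (G) *fails. Let $W=W^{-1}$ be a relatively compact open neighbourhood of $I$, let $\Gamma\subset G$ be compact, and let $n\ge1$ and $\epsilon>0$. Then there is a relatively compact Borel set $D\subset G$ with $\lambda_L(WD)\le\epsilon$ and the following property. Every $y\in\Gamma^n$, apart from a set of $\lambda_L^n$-measure at most $\epsilon$, satisfies $ty\in D^n$ for some $t\in G$.*

Here $\Gamma^n$ and $D^n$ are Cartesian powers. Powers of $W$, and of the sets $O$ and $O_g$ below, are products in the group.

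### 3.2 *Proof of Proposition* 3.1

By Fubini's theorem, the integral is the expected $\lambda_R$-measure of the set $\{g\notin U:gY_m\in\mathcal A_m\}$. When $Y_m\in\mathcal A_m$, this set is empty by (3.1). In any case, if it contains both $g$ and $g_1$, then (3.1) gives $gg_1^{-1}\in U$. It is therefore contained in a right translate of $U$, and has measure at most $\lambda_R(U)$. □

### 3.3 *Proof of Proposition* 3.2

Choose $v\in\mathfrak g$ with $|v|=1$ and $|\mathrm{Ad}_gv|=\|\mathrm{Ad}_g\|$, and put $C_1=1+E|S(X)|$. For $t\ge 0$, (3.2) and (3.3) give

$$|\pi_m(ge^{tv})-\pi_m(g)|\le E|L_m(Y_m,e^{tv})-1|\le tE|S_m(Y_m)|\le C_1mt .$$

Consequently

$$\int_0^1\pi_m(ge^{tv})\,dt\ge\frac{\pi_m(g)^2}{2C_1m}.\tag{3.5}$$

Suppose that $t_1,t_2\in[0,1]$ and that $ge^{t_1v}y$ and $ge^{t_2v}y$ both lie in $\mathcal A_m$. Put $M=(t_1-t_2)\mathrm{Ad}_gv$. Then $e^M\in U$ by (3.1). Since $M$ is similar to $(t_1-t_2)v$, its eigenvalues lie in the closed unit disc, so $M$ is the principal logarithm of $e^M$.

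The matrices in the closure of $U$ whose eigenvalues lie in $\{e^z:|z|\le1\}$ form a compact set. The principal logarithm is continuous on this set, and hence is bounded there by a constant $C_2$. It follows that $|t_1-t_2|\le C_2/\|\mathrm{Ad}_g\|$.

By Fubini's theorem, the integral in (3.5) is therefore at most $C_2/\|\mathrm{Ad}_g\|$. Together with $\pi_m\le1$, this proves the result. □

### 3.4 *Proof of Proposition* 3.3

Let $U'\supset K$ be open and fix $r\in(p,s)$. Take a linear complement in $\mathfrak g$ of the Lie algebra of $K$, and let $B$ be a closed ball about the origin in this $p$-dimensional space. Since $K$ is compact, we can choose $B$ and a relatively compact open $U\supset K$ so small that $Ue^Be^BK\subset U'$. Then

$$g_0Ke^Be^B\cap U=\emptyset\quad\text{whenever }g_0\notin U'.\tag{3.6}$$

Define

$$\Psi(g)=H_c(g)\{1+|S_n(g^{-1}Y)|\}^r .$$

As $r>p$, Sobolev's inequality states that $\sup_B|u|^r\le C\int_B(|u|^r+|\nabla u|^r)$ for all continuously differentiable $u$. Apply it to $u(v)=H_c(ge^v)^{1/r}$. Using (3.2) and the fact that $w$ is a homomorphism, we get

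$$\sup_{v\in B}H_c(ge^v)\le C\int_B\Psi(ge^v)\,dv,\tag{3.7}$$

with $C$ independent of $g$, $n$ and $Y$.

Take $g=g_0h$ with $g_0\notin U'$ and $h\in Ke^B$. Then $ge^B$ meets $g_0K$, so the left side of (3.7) is at least $H_c(g_0)$. By the inverse function theorem, $Ke^B$ is a compact neighbourhood of $I$. Average (3.7) over $h\in Ke^B$ with respect to $\lambda_L$. The substitution $h\mapsto g_0he^v$ introduces only the bounded factor $w(e^v)$, so (3.6) yields

$$\sup_{g_0\notin U'}H_c(g_0)\le C\int_{G\setminus U}\Psi(g)\,\lambda_L(dg).\tag{3.8}$$

Now take $\mathcal N$ and $b$ as in (3.4), and fix an integer $J$ with $J(1-r/s)\ge1+b$. For $n\ge J$ put $m=\lfloor n/J\rfloor$. Let $\mathcal A$ be the set of samples whose first $J$ consecutive blocks of length $m$ all lie in $\mathcal A_m$. Then $\Pr(gY\in\mathcal A)=\pi_m(g)^J$. By (3.3), Hölder's inequality, (B2) and (3.4),

$$\begin{aligned}E\{\Psi(g);Y\in\mathcal A\}&=w(g)^cE[\{1+|S_n(Y)|\}^r;\,gY\in\mathcal A]\\&\le Cn^rw(g)^c\pi_m(g)^{1+b}\\&\le Cn^{r+b}w(g)\pi_m(g).\end{aligned}$$

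Since $w\,d\lambda_L=d\lambda_R$, Proposition 3.1, (3.8) and Markov's inequality give

$$\Pr\Big\{\sup_{g\notin U'}H_c(g)\ge1\Big\}\le\Pr(Y\notin\mathcal A)+Cn^{r+b}\epsilon_m\le(J+Cn^{r+b})\epsilon_m .$$

This is exponentially small because $J$ is fixed. □

### 3.5 *Proof of Proposition* 3.4

Put $O=\{e^v:|v|\le1\}$ and $O_g=\{e^v:|v|\le1/a(g)\}$. Then

$$O_g\subset O,\qquad gO_gg^{-1}\subset O,\qquad\lambda_L(O_g)\ge\kappa\,a(g)^{-\nu}.\tag{3.9}$$

Let $k$ be large, and choose $g$ with $w(g)\le a(g)^{-k}$. The constants below do not depend on $k$ or $g$.

We need two geometric estimates. First, a maximal disjoint family of sets $uO_g$ with $u\in W$ has at most $Ca(g)^\nu$ members, and the corresponding sets $uO_g^2$ cover $W$. Since $O_g^2g^{-1}\subset g^{-1}O^2$, left invariance gives

$$\lambda_L(Wg^{-1}W\Gamma)\le Ca(g)^\nu\lambda_L(O^2W\Gamma)\le Ca(g)^\nu.\tag{3.10}$$

Second, take a maximal collection $t_1,\ldots,t_N$ in $g^{-1}W$ such that $t_lt_{l'}^{-1}\notin W^4$ for $l\ne l'$. The sets $W^4t_l$ cover $g^{-1}W$, whose $\lambda_R$-measure is $\lambda_R(W)/w(g)$. Hence

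$$N\ge\kappa/w(g)\ge\kappa\,a(g)^k.\tag{3.11}$$

Let $Z\subset G$ be maximal subject to the sets $Wz$, $z\in Z$, being disjoint. Then $Z$ is countable and the sets $W^2z$ cover $G$. Give each $x\in G$ a label $\iota(x)\in Z$, in a Borel manner, so that $x\in W^2\iota(x)$. Retain each label independently with probability $\eta=a(g)^{-k/(2n)}$, and define the random set

$$D=\{x\in g^{-1}W\Gamma:\iota(x)\text{ is retained}\}.$$

If $x\in WD$, then $x\in Wg^{-1}W\Gamma$ and some label in $W^3x$ is retained. The set $W^3x$ contains at most $\lambda_R(W^4)/\lambda_R(W)$ labels. By (3.10),

$$E\lambda_L(WD)\le C\eta\,a(g)^\nu=Ca(g)^{\nu-k/(2n)}.\tag{3.12}$$

Now fix $y=(x_1,\ldots,x_n)\in\Gamma^n$ and put $\Lambda_l=\{\iota(t_lx_i):1\le i\le n\}$. For each $i$ the labels $\iota(t_lx_i)$, $1\le l\le N$, are distinct, since a coincidence would give $t_lt_{l'}^{-1}\in W^4$. Each $\Lambda_l$ therefore meets at most $n^2$ of the sets $\Lambda_1,\ldots,\Lambda_N$, itself included. So we can select at least $N/n^2$ pairwise disjoint ones.

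If all labels in $\Lambda_l$ are retained, then $t_ly\in D^n$. By independence and (3.11),

$$\Pr(t_ly\notin D^n\text{ for all }l)\le\exp(-\eta^nN/n^2)\le\exp\{-\kappa\,a(g)^{k/2}\}.\tag{3.13}$$

Integrate (3.13) over $\Gamma^n$ and add (3.12). Since $a(g)\ge2$, the total is less than $\epsilon$ when $k$ is large. Some realisation of $D$ then has both of the required properties. □

### 3.6 *Proofs of Theorems* 2.1–2.3

PROOF OF THEOREM 2.1. We always have $w(g)\le a(g)^\nu$, and under (G) we also have $1/w(g)\le a(g)^{b_0}$. In either case of the theorem, therefore, $w(g)^{c-1}\le a(g)^{b/2}$ for some $b\ge0$. Proposition 3.2 now gives (3.4), and Proposition 3.3 applies. □

PROOF OF THEOREM 2.2. Let $G$ act on itself by left multiplication, with $\lambda=\lambda_L$ and $\chi=1$. Both models are obtained by smoothing a probability measure $Q$ on $G$ which has a component with an everywhere positive density.

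Fix a smooth, compactly supported probability density $\phi$ which is positive on $O$. Let $W$ be a symmetric, relatively compact open set containing its support. Write $TQ$ for the distribution of $\xi X'$, where $\xi$ has density $\phi$ and $X'\sim Q$ is independent of $\xi$. This distribution has the smooth density

$$(\phi*Q)(x)=\int\phi(xz^{-1})w(z)\,Q(dz).$$

If $Q$ has a density $q$, the last expression equals $\int\phi(u)q(u^{-1}x)\lambda_L(du)$. Define

$$P=\sum_{j\ge1}2^{-j}T^jQ.$$

Then $P=TR$ with $R=(Q+P)/2$. So $P$ has the smooth positive density

$$F=\phi*R=\tfrac12\,\phi*Q+\tfrac12\,\phi*P.\tag{3.14}$$

We check that the model is regular. Write $\partial_v\phi(x)=\frac d{dt}\phi(e^{-tv}x)|_{t=0}$. The continuous function $\phi*\phi$ is positive on the compact support of $\phi$, so $|\partial_v\phi|\le C|v|\,\phi*\phi$. Hence

$$|\partial_vF|\le C|v|\,\phi*\phi*R=C|v|\,\phi*P\le2C|v|F,$$

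and $S$ is bounded.

For (B3), take a relatively compact open set $E$ with $P(E)>1/2$. For large $j$ both $Q_j(E)$ and $Q_j(g_j^{-1}E)$ exceed $1/2$, and so $g_j\in EE^{-1}$. Finally, $p\ge1$. Otherwise the identity component of $G$ would be compact, which would give $w\equiv1$ and hence (G).

(i) Choose $g_k$ with $w(g_k)\le a(g_k)^{-k^2}$, and let $Q_0$ have a positive continuous density $q_0$. Put

$$Q=\sum_{k\ge1}2^{-k-1}\big(\delta_{g_k^{-1}}+g_k^{-1}Q_0\big).$$

By (3.14),

$$F(g_k^{-1})\ge2^{-k-2}\phi(I)/w(g_k).$$

Restricting the integral below to $O_{g_k}$ and using (3.9), we also have

$$F(g_k^{-1}x)\ge2^{-k-2}\int\phi(u)q_0(g_ku^{-1}g_k^{-1}x)\,\lambda_L(du)\ge\kappa(x)2^{-k}a(g_k)^{-\nu},$$

where $\kappa(x)>0$ does not depend on $k$.

Evaluate $H_c$ at $g=x_1g_k$. Apply the first bound to the first observation, and the second bound, with $x=x_1^{-1}x_i$, to the others. Since $a(g_k)\ge2$, we find that

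$$H_c(x_1g_k)\ge\kappa(y)\,a(g_k)^{(1-c)k^2-nk-n\nu}.$$

For $c<1$ this tends to infinity with $k$.

(ii) As (G) fails, $G$ is not compact and has infinite Haar measure. Choose increasing compact sets $E_j$ with union $G$ and with $\lambda_L(E_j)\ge e^{2j^2}$. Define $\Gamma_n$ and $D_n$ recursively. The set $\Gamma_n$ is the closure of

$$W^n(E_{n^6}\cup WD_1\cup\cdots\cup WD_{n-1}),$$

and $D_n$ is given by Proposition 3.4 for sample size $n$, with $\Gamma=\Gamma_n$ and $\epsilon=2^{-n}$. Let $Q$ have density $q$ proportional to

$$\sum_{j\ge1}j^{-3/2}\frac{1_{E_j}}{\lambda_L(E_j)}+\sup_{n\ge1}\frac{1_{WD_n}}{n}.\tag{3.15}$$

The function (3.15) is positive, is at most 2, tends to zero at infinity, and has integral between 2 and 4. Each application of $T$ averages a density over the sets $Wx$. It follows that $F\le1$ and that $F$ tends to zero at infinity, so the likelihood always attains its maximum. Moreover $F\ge1/(8n)$ on $D_n$, by (3.14).

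From the definitions of $P$ and $\Gamma_n$,

$$P(G\setminus\Gamma_n)\le2^{-n}+\sum_{j>n^6}j^{-3/2}+\sum_{j\ge n}2^{-j}\le Cn^{-3}.$$

Since $F\le1$, the exceptional set in Proposition 3.4 has probability at most $2^{-n}$. By the Borel–Cantelli lemma, with probability one,

$$\sup_{g\in G}\prod_{i=1}^nF(g^{-1}X_i)\ge(8n)^{-n}\quad\text{for all large }n.\tag{3.16}$$

Fix a compact set $\Gamma$ and put $F^*(x)=\sup_{g\in\Gamma}F(g^{-1}x)$. Cover $\Gamma$ by finitely many sets $h_lO$. Boundedness of the score gives $F^*(x)\le C\sum_lF(h_l^{-1}x)$. Thus $F^*$ is integrable, and $\lambda_L\{F^*>e^{-n^2}\}\le Ce^{n^2}$.

The terms with $j\ge n$ in the sum in (3.15) contribute to $P$ a measure with mass at least $\frac12n^{-1/2}$ and density at most $2e^{-2n^2}$. Therefore

$$\Pr\{F^*(X)\le e^{-n^2}\}\ge\tfrac12n^{-1/2}-Ce^{-n^2}.$$

For large $n$, the probability that no $i\le n$ has $F^*(X_i)\le e^{-n^2}$ is at most $\exp(-n^{1/2}/4)$, which is summable. So, with probability one,

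$$\sup_{g\in\Gamma}\prod_{i=1}^nF(g^{-1}X_i)\le e^{-n^2}<(8n)^{-n}\quad\text{for all large }n.$$

Compare this with (3.16), and let $\Gamma$ run through an increasing sequence of compact sets whose interiors cover $G$. □

PROOF OF THEOREM 2.3. By Theorems 2.1 and 2.2(ii), each of (i) and (ii) is equivalent to (G). If $g$ is contracting, then $w(g^k)$ decreases geometrically while $a(g^k)$ grows at most polynomially in $k$, so (G) fails.

For the converse, take a composition series of the complexification of $\mathfrak g$ under the adjoint action, with irreducible quotients $V_1,\ldots,V_l$. Put

$$\tau_i(g)=\frac{\log|\det(\mathrm{Ad}_g\text{ on }V_i)|}{\dim V_i}.$$

Then $\log w=\sum_i(\dim V_i)\tau_i$ and $\log a\ge\max_i\tau_i$. Since $G$ is connected, the image of the homomorphism $\tau=(\tau_1,\ldots,\tau_l)$ is the linear space $d\tau(\mathfrak g)$. If every non-zero vector in this space has a positive coordinate, compactness of its unit sphere gives $\max_i\tau_i\ge\kappa|\tau|$, and (G) follows.

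So if (G) fails, there is a $v\in\mathfrak g$ such that $d\tau(v)$ is non-zero and has no positive coordinate. Now $d\tau$ vanishes on $[\mathfrak g,\mathfrak g]$, and $\mathfrak g$ is the sum of $[\mathfrak g,\mathfrak g]$ and its radical. We may therefore take $v$ in the radical. The radical acts by scalars in every finite-dimensional irreducible complex representation (Fulton and Harris (1991), Proposition 9.17). Hence the eigenvalues of $\mathrm{Ad}_{\exp v}$ have moduli $\exp\{d\tau_i(v)\}$, and $e^v$ is contracting. □

## 4. Application to elliptical models

The affine maps $gx=Ax+\mu$ of $\boldsymbol R^d$ form a closed group of $(d+1)\times(d+1)$ matrices. Take $\lambda$ to be Lebesgue measure. The map $\mathrm{Ad}_g$ is block triangular, with diagonal blocks $A$ and conjugation by $A$. Hence $w(g)=|\det A|$.

The following lemma is classical (Billingsley (1966)), and we include the short proof.

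LEMMA 4.1. *Condition* (B3) *holds for every closed group of affine maps of $\boldsymbol R^d$ and every positive density $F$.*

PROOF. Write $g_j=(A_j,\mu_j)$ and $t_j=\|A_j\|+|\mu_j|$. Suppose that $t_j\to\infty$ along a subsequence. We may assume that $(A_j,\mu_j)/t_j\to(A,\mu)\ne0$. If $X_j'\sim Q_j$, then $g_jX_j'/t_j$ converges in distribution both to zero and to $AX+\mu$, which is impossible. So $\{g_j\}$ is bounded. The same argument applies to $\{g_j^{-1}\}$. □

Now let $G$ be the full affine group and let $F(x)=f(x^Tx)$. The group $K$ is compact and contains the orthogonal group, so it equals the orthogonal group. The parameter is $\beta=(\mu,V)$ with $V=AA^T$, and $\log H_c$ is (1.1) up to a term free of $\beta$. We keep the first half of Condition (C2) of JW, namely

$$\sup_{y>0}|yf'(y)|/f(y)<\infty.\tag{4.1}$$

THEOREM 4.1. *Let $F(x)=f(x^Tx)$ be a positive, continuously differentiable probability density on $\boldsymbol R^d$ which satisfies* (4.1), *and let the data come from the location-scatter model generated by $F$.*

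(i) *If $c\ge1$, the maximiser of* (1.1) *is exponentially consistent.*

(ii) *If $c<1$ and $E|X|^\delta<\infty$ for some $\delta>0$, it is again exponentially consistent.*

(iii) *If $c<1$ and $E|X|^\delta=\infty$ for all $\delta>0$, then for every $n$ the function* (1.1) *is almost surely unbounded above.*

PROOF. We have $|S(x)|\le C\{1+(1+|x|)|\nabla\log F(x)|\}$, which is bounded by (4.1). The model is therefore regular, and (i) follows from Theorem 2.1.

For (ii), place small open balls about the vertices of a simplex. There is an $\eta>0$ such that any set meeting all these balls has width at least $\eta$ in every direction. Choose an admissible $\mathcal N$ so small that each of its members gives positive mass to each ball.

Let $\sigma$ be the smallest singular value of $A$, so that $\sigma\le w(g)^{1/d}$. In a suitable direction the sample $gY_m$ has width at most $2\sigma\max_i|X_i|$. Thus

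$$\pi_m(g)\le m\Pr\{|X|\ge\eta/(2\sigma)\}\le Cm\,w(g)^{\delta/d}.$$

This gives (3.4) with $b=(1-c)d/\delta$, and Proposition 3.3 applies.

For (iii), we centre the model at an observation and let the scale tend to zero, a device familiar from Kiefer and Wolfowitz (1956). The density of $\log|X|$ is proportional to $\varphi(t)=e^{dt}f(e^{2t})$. Since $X$ has no moment of positive order,

$$\limsup_{t\to\infty}t^{-1}\log\varphi(t)\ge0.$$

Almost surely the observations are distinct. Take $\mu=X_1$ and $V=e^{-2t}I_d$. By (4.1), $\log\varphi$ is Lipschitz, so the exponential of (1.1) is

$$e^{(n-c)dt}f(0)\prod_{i=2}^nf(e^{2t}|X_i-X_1|^2)\ge\kappa(Y)\,e^{(1-c)dt}\varphi(t)^{n-1}.$$

The right side is unbounded as $t\to\infty$. □

*Remark* 4.1. Because $\log\varphi$ is Lipschitz, the moment condition in (ii) is equivalent to $F(x)\le C(1+|x|^2)^{-\alpha}$ for some $\alpha>d/2$. In the correctly specified case this bound is part of Condition (4.8) of JW. Under the hypotheses of Theorem 4.1, it is therefore necessary and sufficient for exponential consistency of maximum likelihood, and their (C2)(ii) is not needed.

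*Remark* 4.2. Case (iii) occurs for the decreasing generator

$$f(y)\propto(e+y)^{-d/2}\{\log(e+y)\}^{-2}.\tag{4.2}$$

Here $yf'(y)/f(y)\to-d/2$. So monotonicity does not imply the strict inequality in (C2)(ii), contrary to Remark 4.2 of JW.

The pure location model generated by (4.2) violates (A6). Indeed, for each $\theta>0$ and all large $|\mu|$,

$$E\{F(X-\mu)/F(X)\}^\theta\ge\kappa\Pr(|X|>2|\mu|)\ge\kappa/\log|\mu|.$$

Nevertheless, by Theorem 2.1, maximum likelihood for (4.2) is exponentially consistent for $\mu$ when $V$ is known, and for $V$ when $\mu$ is known.

## 5. The moment condition on the score

Theorem 2.1 shows that finite Fisher information is enough for exponential consistency in a location model on the line with a positive, continuously differentiable density. In the plane this is false. More generally, the inequality $s>p$ in (B2) cannot be replaced by $s=p$ when $p\ge2$.

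THEOREM 5.1. *For each $p\ge2$ there is a positive, infinitely differentiable probability density $F$ on $\boldsymbol R^p$ which tends to zero at infinity, satisfies $E|\nabla\log F(X)|^p<\infty$, and has the following property. In the location model $F(x-\beta)$ the likelihood always attains its maximum, and with probability one every sequence of maximisers satisfies $|\hat\beta|\to\infty$.*

The next lemma takes the place of Proposition 3.4.

LEMMA 5.2. *Let $p\ge2$, $n\ge1$, $R>0$ and $\epsilon>0$. There is a smooth, compactly supported $u:\boldsymbol R^p\to[0,1]$ with $\int(u^p+|\nabla u|^p)\le\epsilon$ such that, whenever $|x_1|,\ldots,|x_n|\le R$, some $\beta$ satisfies $u(x_i-\beta)=1$ for all $i$.*

PROOF. Let $\zeta$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $0\le\zeta'\le2$. The function $\zeta\{t^{-1}\log(1/|x|)-1\}$ equals one near the origin and vanishes for $|x|\ge e^{-t}$. The integral of the $p$th power of the norm of its gradient is $O(t^{1-p})$. Its norm in the Sobolev space $W^{1,p}$ therefore tends to zero as $t\to\infty$.

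Translate such functions to the points of a dense sequence. We obtain smooth, compactly supported $v_j\ge0$, equal to one on open balls $B_j$ whose union is dense, with $\sum_j\|v_j\|_{W^{1,p}}$ as small as we wish.

For any $x_1,\ldots,x_n$, the dense open sets $x_i-\bigcup_jB_j$ have a common point. Hence the open sets

$$\{(x_1,\ldots,x_n):\text{for some }\beta,\ x_i-\beta\in B_1\cup\cdots\cup B_J\text{ for all }i\}$$

increase to $(\boldsymbol R^p)^n$ as $J\to\infty$. By compactness, one of them contains all tuples with $\max_i|x_i|\le R$. For that $J$, take $u=\zeta(v_1+\cdots+v_J)$. □

PROOF OF THEOREM 5.1. The function

$$F_0(x)=(e+|x|^2)^{-p/2}\{\log(e+|x|^2)\}^{-5/4}$$

is integrable, and $\nabla\log F_0$ is bounded.

Suppose that $u_1,\ldots,u_{n-1}$ have been chosen. Take $R_n\ge n$ so that their supports lie in $\{|x|\le R_n\}$ and $\int_{|x|>R_n}F_0\le2^{-n}$. Let $u_n$ be given by Lemma 5.2 with $R=R_n$ and $\epsilon=2^{-n}$, translated so that the first coordinate exceeds $R_n$ on its support. Define

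$$\tilde F=F_0+\sum_{n\ge1}n^{-1}u_n^p,\qquad F=\tilde F\Big/\int\tilde F .$$

The supports of the $u_n$ are disjoint and recede to infinity. So $F$ is smooth and positive and tends to zero at infinity, and the likelihood attains its maximum. Also

$$|\nabla\tilde F|^p\tilde F^{1-p}\le2^{p-1}\Big(|\nabla\log F_0|^pF_0+p^p\sum_n|\nabla u_n|^p\Big),$$

and the right side is integrable.

Since $\Pr(|X|>R_n)\le C2^{-n}$, with probability one $\max_{i\le n}|X_i|\le R_n$ for all large $n$. For such $n$,

$$\sup_\beta\prod_{i=1}^n\tilde F(X_i-\beta)\ge n^{-n}.\tag{5.1}$$

For $r\ge e$, the first coordinate of $X$ is less than $-r$ with probability at least $\kappa(\log r)^{-1/4}$. For $r=e^{n^2}$ this bound is $\kappa n^{-1/2}$. By the Borel–Cantelli lemma, with probability one, for all large $n$ some $X_i$ with $i\le n$ has first coordinate less than $-e^{n^2}$.

For this $i$ and all $|\beta|\le\frac12e^{n^2}$ we have $\tilde F(X_i-\beta)=F_0(X_i-\beta)\le2^pe^{-pn^2}$. The product in (5.1) is then at most $C^ne^{-pn^2}$, which is eventually less than $n^{-n}$. Hence every maximiser satisfies $|\hat\beta|>\frac12e^{n^2}$ for all large $n$. □

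## 6. Models without invariance

We end by checking that the improvement in Theorem 2.1 depends on the group structure. In the notation of JW, let $Y_{\beta,\delta}$ be the supremum of $h(X,\beta_1)-h(X,\beta_0)$ over $|\beta_1-\beta|<\delta$. Their (A6) requires, for small $\delta$, that $EY_{\beta,\delta}\to-\infty$ as $|\beta|\to\infty$, and that $E\exp(\theta_0Y_{\beta,\delta})$ decay like a power of $|\beta|$ for some $\theta_0>0$. A Gaussian example of a standard type shows that no slower rate will do.

PROPOSITION 6.1. *Let $\psi\ge0$ be continuous, with $\psi(t)=o(\log t)$ as $t\to\infty$. There is a correctly specified model with $\beta\in\boldsymbol R$ and $\beta_0=0$ whose log-likelihood satisfies* (A1)–(A5) *of JW and, for $0<\delta<1$,*

$$\lim_{|\beta|\to\infty}EY_{\beta,\delta}=-\infty,\qquad E\exp(Y_{\beta,\delta}/4)\le Ce^{-\psi(|\beta|)},$$

*but whose likelihood is almost surely unbounded for every $n$.*

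PROOF. Choose a smooth odd function $\tau$ with $0<\tau'\le1$, such that $\tau(t)\to\infty$, $\tau(t)^2=o(\log t)$, and $\tau(t)^2\ge20\psi(t)$ for large $t$. For example, interpolate the values $\tau(2^j)^2=j^{1/2}+20\sup_{t\le2^{j+1}}\psi(t)$ for large $j$. Let $\omega\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\boldsymbol Z}\omega(\beta-j)^2=1$.

Under $\beta_0$, an observation is a sequence $X=(Z_j)_{j\in\boldsymbol Z}$ of independent standard normal variables. It may be coded as one real number by a Borel isomorphism. The function

$$h(X,\beta)=\tau(\beta)\sum_j\omega(\beta-j)Z_j-\tfrac12\tau(\beta)^2$$

is the log-likelihood ratio for a shift of the mean. Its expectation is $-\tau(\beta)^2/2$, which gives (A1) and (A4). On a compact set of values of $\beta$, $h$ and each of its derivatives are bounded by an affine function of finitely many $|Z_j|$. This gives (A2), (A3) and (A5).

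Put $t=|\tau(\beta)|$ and $\rho^2=\sum_{|j-\beta|<2}Z_j^2$, a sum of at most four terms. Then

$$\tfrac14Y_{\beta,\delta}\le\tfrac14(t+1)\rho-\tfrac18(t-1)_+^2\le\tfrac14\rho^2+\tfrac1{16}(t+1)^2-\tfrac18(t-1)_+^2 .$$

Hence $E\exp(Y_{\beta,\delta}/4)\le Ce^{-t^2/20}$. This gives the second displayed assertion, and the first follows by Jensen's inequality.

At a positive integer $j$, the average log-likelihood ratio is $\tau(j)\bar Z_j-\tau(j)^2/2$, where the $\bar Z_j$ are independent $N(0,1/n)$ variables. Almost surely $\bar Z_j>(n^{-1}\log j)^{1/2}$ for infinitely many $j$. Along these $j$ the average tends to infinity, because $\tau(j)\to\infty$ and $\tau(j)^2=o(\log j)$. □
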